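# THE COST OF INTEGRABLE TARGETS IN GRAPH-COUPLED NEURAL LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph-coupled layer pulls differences of node features toward learned edge targets. Integrable targets only translate the nodes, yet they recover much of the measured benefit of target learning. We prove two limits on replacing general targets by integrable ones in the exactly solved layer.

First, for total variation (TV) and sigmoid-mixture potentials with at least two channels, we give a formula for the worst-case error of the best integrable replacement of every target on every connected simple graph. Each cycle contributes a fractional power of its target sum, and the power is set by the longest chain of ears starting at that cycle. The formula is accurate to a factor polynomial in the number of edges and in a regularity constant of the weighted potential. It determines the optimal Hölder exponent of each graph and shows that computing this exponent is NP-hard.

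Second, one scalar TV layer on a planar graph with $2k+2$ nodes computes a sawtooth with $2^k$ pieces and exponentially small amplitude. Networks of polynomial width built from affine maps, ReLUs, and scalar integrable-target TV layers on that graph need depth $\Omega(k/\log^2k)$ to approximate it within a quarter of its amplitude.

## 1 INTRODUCTION

Several graph neural networks compute node representations by minimizing an anchored graph energy (Liu et al., 2021). LEGO adds a learned target at the center of each edge penalty (Anonymous, 2026). Its identification theorem says that an exact layer equals a translated zero-target layer only if the target is integrable, meaning that it sums to zero around every cycle. Its experiments nevertheless find that most target energy is integrable, and that integrable targets and anchor shifts come close to the full model. We study how well these substitutes can be guaranteed to perform.

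The identification theorem gives no error estimate. General perturbation theory bounds the error by the square root of the change in the target (Attouch and Wets, 1993; Bonnans and Shapiro, 2000), but supplies no matching lower bound and ignores the structure of the graph. Neither addresses stacks of layers. We make three contributions:

- For at least two channels, we determine the error of the best integrable replacement of any target, up to polynomial factors. The replacement may refit the anchor shift, the output shift, and all edge weights.
- We deduce the optimal Hölder exponent of the target-to-output map on every connected simple graph. It always exceeds $1/2$, and it is NP-hard to compute.
- For scalar TV, we prove an exponential separation between one layer with cycle targets and shallow networks with integrable targets.

Appendix B identifies the earlier ideas used in the proofs.

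## 2 METHODOLOGY

### 2.1 THE EXACT LAYER

Let $G$ be a connected simple graph with $n\ge2$ nodes, $m$ oriented edges, and incidence matrix $K$. Thus $(KU)_e=U_i-U_j$ for $e=(i,j)$. Given an anchor $Z\in\mathbb R^{n\times d}$, positive weights $W=(w_e)$, and a target $M\in\mathbb R^{m\times d}$ with rows $\mu_e$, the exact layer is

$$P_{W,M}(Z)=\arg\min_U\ \frac1{2\alpha}\|U-Z\|^2+\sum_e w_e\,g\big(\|(KU)_e-\mu_e\|\big).\tag{1}$$

Norms are Euclidean or Frobenius, and $\|M\|_{\max}=\max_e\|\mu_e\|$. We write $P_M$ when the weights are fixed.

The potential $g$ is convex and twice continuously differentiable on $[0,\infty)$. We assume that the edge responses $\phi_e=\alpha w_eg'$ satisfy, for some $\Lambda\ge1$,

$$\Lambda^{-1}\le\phi_e(t)\le\Lambda,\qquad(1+t)\,\phi_e'(t)\le\Lambda\qquad(t\ge0).\tag{2}$$

Both LEGO potentials qualify. TV has $g(t)=t$, and $\Lambda=1$ when all $\alpha w_e=1$. The learned potential has $g'$ equal to a positive constant plus a positive combination of increasing sigmoids.

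We write $a\lesssim b$ if $a\le(2\Lambda m)^c\,b$ for an absolute constant $c$, and $a\asymp b$ if this holds in both directions.

A triangle shows the effect we want to measure. Take TV with $\alpha=w_e=1$, anchors $Z_1=(2,0)$ and $Z_2=Z_3=(-1,0)$, and targets $\mu_{12}=-\mu_{13}=(0,\varepsilon)$ and $\mu_{23}=0$. At $\varepsilon=0$ the output is zero. For $\varepsilon>0$, the optimality conditions give

$$U_1=(2x/3,0),\qquad U_2=U_3=(-x/3,0),\qquad\frac x3=1-\frac{x}{\sqrt{x^2+\varepsilon^2}}.$$

Hence $x\sim(3\varepsilon^2/2)^{1/3}$ as $\varepsilon\to0$. A cycle sum of order $\varepsilon$ in one channel moves the other channel by order $\varepsilon^{2/3}$.

### 2.2 INTEGRABLE REPLACEMENTS

An integrable target has the form $KB$ and satisfies $P_{KB}(Z)=B+P_0(Z-B)$. Let $\Pi_{\mathcal I}$ be the orthogonal projector onto these targets. Define

$$\begin{aligned}D(M,N)&=\sup_Z\|P_M(Z)-P_N(Z)\|,\\ \mathcal E(M)&=\inf_{A,\,B,\,W'\ge0}\ \sup_Z\|P_{W,M}(Z)-B-P_{W',0}(Z+A)\|.\end{aligned}\tag{3}$$

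The quantity $D(M,\Pi_{\mathcal I}M)$ is the worst-case effect of removing the cycle component. The infimum in $\mathcal E(M)$ ranges over node fields $A,B$ and weights $W'$. It covers every integrable target and every fixed anchor shift, including LEGO's anchor injection $A=\alpha K^\top\operatorname{diag}(W)M$. As in the identification theorem, the target is fixed while the anchor varies.

### 2.3 EAR CHAINS

An **ear chain** of length $r$ is a sequence $Q_1,\dots,Q_r$ of subgraphs with three properties:

1. $Q_1$ is a cycle. All its nodes are called its new nodes.
2. For $i\ge2$, $Q_i$ is a path with at least two edges. Its two distinct ends lie in $Q_1\cup\dots\cup Q_{i-1}$. Its other nodes, called its new nodes, lie outside that union.
3. For $i\ge2$, at least one end of $Q_i$ is a new node of $Q_{i-1}$.

The **ear depth** $h(C)$ of a cycle $C$ is the greatest length of an ear chain with $Q_1=C$. Put $h(G)=\max_Ch(C)$, with $h(G)=0$ for a tree.

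The holonomy $\operatorname{hol}_C(M)$ is the signed sum of the targets around $C$. We combine these quantities in

$$\mathcal H(M)=\max_C\ \min\{1,\|\operatorname{hol}_C(M)\|\}^{\gamma_{h(C)}},\qquad\gamma_r=\frac{2^r}{2^{r+1}-1},\tag{4}$$

with $\mathcal H=0$ on a tree. The exponents $\gamma_0,\gamma_1,\gamma_2,\dots=1,\tfrac23,\tfrac47,\dots$ decrease to $\tfrac12$.

## 3 THE DISTANCE TO INTEGRABLE LAYERS

### 3.1 A TWO-SIDED FORMULA

**Theorem 1 (Error of the best integrable replacement).** *Assume Eq. 2 and $d\ge2$. Every target $M$ satisfies*

$$\mathcal E(M)\ \asymp\ D(M,\Pi_{\mathcal I}M)\ \asymp\ \mathcal H(M).\tag{5}$$

*Moreover, all targets $M,N$ satisfy*

$$D(M,N)\ \lesssim\ \min\{1,\|M-N\|_{\max}\}+\mathcal H(M-N),\tag{6}$$

*and the reverse inequality holds when $N$ is integrable.*

No smallness or genericity is assumed. In particular, orthogonal projection is an optimal integrable replacement up to polynomial factors. Also, every small cycle component is amplified at some anchor: a holonomy of norm $\varepsilon\le1$ forces error $\gtrsim\varepsilon^{2/3}$. By contrast, adding $KB$ to a target changes the output by at most $2\|B\|$.

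The upper bound extracts an ear chain from the difference of two optimality systems (Appendix A.3). The lower bound turns an ear chain into an anchor adapted to the given target (Appendix A.4). Appendix A.5 handles refitted shifts and weights.

### 3.2 THE EXPONENT OF A GRAPH

**Corollary 1 (Optimal Hölder exponent).** *Assume Eq. 2 and $d\ge2$. The largest $\gamma$ for which $D(M,N)=O(\|M-N\|^\gamma)$ uniformly over $\|M-N\|\le1$ is $\gamma_{h(G)}$. Deciding whether this exponent equals $\gamma_{n-2}$ is NP-complete.*

The exponent is therefore the same for TV and the learned potential, and for all positive weights. Each ear adds a node and an independent cycle, so $h(G)\le\min\{n-2,m-n+1\}$. Table 1 lists examples.

Table 1: Ear depth and optimal exponent for $d\ge2$.

| Graph | Cycle rank | $h(G)$ | Exponent |
|---|---|---|---|
| Tree | $0$ | $0$ | $1$ |
| Cactus with $q\ge1$ cycles | $q$ | $1$ | $2/3$ |
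| $K_{2,q}$, $q\ge3$ | $q-1$ | $2$ | $4/7$ |
| $2\times q$ grid | $q-1$ | $q-1$ | $2^{q-1}/(2^q-1)$ |
| Complete graph | $\binom{n-1}2$ | $n-2$ | $2^{n-2}/(2^{n-1}-1)$ |

A cycle in a cactus admits no ear. In $K_{2,q}$, the new node of $Q_2$ has no unused edge. The grid and the complete graph attain the upper bound by adding one square or one node at a time.

### 3.3 TWO LIPSCHITZ REGIMES

Amplification requires both a second channel and a cycle with small holonomy.

**Proposition 1 (Lipschitz regimes).** *Assume Eq. 2.*

*(a) If $d=1$, then $D(M,N)\le n^{3/2}\|M-N\|_{\max}$.*

*(b) If $0<\rho\le1$ and $\|\operatorname{hol}_C(N)\|\ge\rho$ for every cycle $C$, then $D(M,N)\lesssim\rho^{-1/2}\|M-N\|_{\max}$.*

Part (b) covers almost every target for some $\rho$. On a graph with a cycle, it excludes the zero target, where LEGO is initialized, and the targets produced by cycle removal. Appendix A.6 proves the corollary and the proposition.

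## 4 A DEPTH SEPARATION FOR SCALAR TV

Although scalar layers are Lipschitz in their targets, cycle targets give them much more expressive power.

Let $G_k$ have nodes $v_j^+,v_j^-$ at each level $0\le j\le k$, with all four edges between consecutive levels. Its maximum degree is at most four. It is planar: placing $v_j^\pm$ at $\pm(j+1)$ on alternating coordinate axes draws it as nested rhombi.

An **integrable network** of depth $L$ and width $p$ on $G_k$ starts from the state $Z\in\mathbb R^n$. Each of its $L$ layers produces $p$ channels in $\mathbb R^n$. Each channel has the form

$$\operatorname{ReLU}(Z')\qquad\text{or}\qquad P_{\operatorname{ReLU}(W'),\,KB'}(Z'),$$

where $P$ is the exact scalar TV layer with $\alpha=1$. The fields $Z',B',W'$ are arbitrary affine functions of the entire previous state, chosen separately for each channel. An affine readout gives a scalar output. This class allows input-dependent weights and integrable targets, skip connections, and unrestricted mixing of nodes and channels.

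Let $\tau(t)=1-2|t|$. Its $k$-fold iterate $\tau^k$ is a sawtooth on $[-1,1]$ with $2^k$ linear pieces and range $[-1,1]$.

**Theorem 2 (Depth separation).** *Let $k\ge2$ and $0<\varepsilon\le1/k$. Consider TV on $G_k$ with $d=1$ and $\alpha=w_e=1$. There are a target with $\|M\|_{\max}\le\varepsilon$ and an affine anchor path $Z(t)$ such that*

$$P_M(Z(t))_{v_0^+}=\varepsilon2^{-k}\,\tau^k(t)\qquad(-1\le t\le1).\tag{7}$$

*If an integrable network $f$ of depth $L$ and width $p$ satisfies*

$$\frac12\int_{-1}^1\big|f(Z(t))-P_M(Z(t))_{v_0^+}\big|\,dt\le\frac{\varepsilon2^{-k}}4,\tag{8}$$

*then $L(\log p+\log^2k)\ge ck$ for an absolute constant $c>0$. Conversely, width $2^{\lceil k/L\rceil}$ suffices for zero error on this path.*

Polynomial width thus requires depth $\Omega(k/\log^2k)$. For $L\le ck/(2\log^2k)$, the least sufficient width is $2^{\Theta(k/L)}$. ReLUs alone attain this width, so exact integrable-target layers improve at most the constant in the exponent.

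The construction has a closed-form primal-dual solution (Appendix A.7). The lower bound counts linear pieces through minimum cuts (Appendix A.8).

## 5 DISCUSSION AND CONCLUSION

For the exact layer with at least two channels, holonomy and ear depth determine how well a target can be replaced by an integrable one. Cycle rank does not determine this error: $K_{2,q}$ and the $2\times q$ grid have the same rank but different exponents for $q\ge4$. For scalar TV, even a stack of integrable-target layers can need nearly linear depth to reproduce one layer with cycle targets. Appendix C states the limits of both results.

## A THEORETICAL ANALYSIS

### A.1 OPTIMALITY AND TREE COORDINATES

**Optimality.** Call a pair $(s,y)$ *admissible* on edge $e$ if either $s\ne0$ and $y=\phi_e(\|s\|)s/\|s\|$, or $s=0$ and $\|y\|\le\phi_e(0)$. Then $U=P_M(Z)$ exactly when some dual field $Y$ satisfies

$$U=Z-K^\top Y,\qquad(S_e,Y_e)\text{ is admissible for all }e,\qquad S=KU-M.\tag{9}$$

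Since $\|K^\top Y\|\le\sqrt2\sum_e\|Y_e\|$, we always have $D(M,N)\le3\Lambda m$.

As a proximal map, $P_M$ is nonexpansive. Reversing an edge and negating its target leaves it unchanged. Substitution gives $P_{M+KB}(Z)=B+P_M(Z-B)$, and hence

$$D(M,KB)=D(M-KB,0).\tag{10}$$

Each dual row has the form $\alpha w_e\zeta_e$, where $\zeta_e$ is a subgradient of $g(\|\cdot\|)$ and $\|\zeta_e\|\le g'(\infty)$. Keeping $U$ and $\zeta$ fixed converts a change of weights into a change of anchor. For nonnegative weights, nonexpansiveness therefore gives

$$\|P_{W,M}(Z)-P_{W',M}(Z)\|\le\sqrt2\,\alpha g'(\infty)\sum_e|w_e-w_e'|.\tag{11}$$

**Distant anchors.** If $Z=\theta Z_0+O(1)$ as $\theta\to\infty$, then $U=\theta Z_0+O(1)$ because the dual field is bounded. For any fixed target, it follows that

$$Y_e\to\phi_e(\infty)\frac{(KZ_0)_e}{\|(KZ_0)_e\|}\qquad\text{whenever }(KZ_0)_e\ne0.\tag{12}$$

**Tree coordinates.** Fix a spanning tree $F$ and call the other edges *chords*. A chord $f$ has a fundamental cycle $C_f$, which we traverse in the direction of $f$. Its incidence row is $K_f=\sum_{e\in F}\sigma_{fe}K_e$, where $\sigma_{fe}=\pm1$ for $e\in C_f$ and $\sigma_{fe}=0$ otherwise. Every residual $S=KU-M$ satisfies

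$$S_f=\sum_{e\in F}\sigma_{fe}S_e-\operatorname{hol}_{C_f}(M).\tag{13}$$

With $K_F$ denoting the tree rows, every edge field $J$ satisfies

$$K^\top J=K_F^\top q,\qquad q_e=J_e+\sum_{f\notin F}\sigma_{fe}J_f.\tag{14}$$

A zero-mean node field equals $K_F^\top q$ for a unique $q$. The row $q_e$ is the sum of that field over one component of $F-e$.

### A.2 EAR CHAINS IN TREE COORDINATES

A **staircase** of length $r\ge1$ consists of a spanning tree, distinct tree edges $e_1,\dots,e_r$, and distinct chords $f_1,\dots,f_r$ such that

$$e_i\in C_{f_i},\qquad e_{i-1}\in C_{f_i}\ \ (i\ge2),\qquad e_j\notin C_{f_i}\ \ (j>i).\tag{15}$$

**Lemma 1 (Staircases).** *A staircase of length $r$ with $C_{f_1}=C$ exists if and only if $r\le h(C)$.*

*Proof.* Given an ear chain, put $H_i=Q_1\cup\dots\cup Q_i$. Delete one edge $f_i$ from each $Q_i$. This leaves a spanning tree of every $H_i$. Extend the last one to a spanning tree of $G$. Then $Q_i\subseteq C_{f_i}\subseteq H_i$.

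For $i<r$, the cycle $C_{f_{i+1}}$ contains the tree path in $H_i$ between the ends of $Q_{i+1}$. One end is a new node of $Q_i$, so this path contains an edge $e_i$ of $Q_i$. Let $e_r$ be any tree edge of $Q_r$. These choices satisfy Eq. 15.

Conversely, given a staircase, put $H_i=C_{f_1}\cup\dots\cup C_{f_i}$. Consecutive cycles share a tree edge, so the tree edges of $H_i$ form a subtree $F_i$ spanning $H_i$. For $i\ge2$, the tree path of $C_{f_i}$ meets $F_{i-1}$ in a subpath containing $e_{i-1}$. Let $Q_i$ be the rest of $C_{f_i}$. It contains $e_i$ and $f_i$, and meets $H_{i-1}$ exactly in its two distinct ends.

If $i\ge3$ and both ends lay in $H_{i-2}$, the tree path between them would lie in $F_{i-2}$. This is impossible because $e_{i-1}\notin F_{i-2}$. Thus $C,Q_2,\dots,Q_r$ is an ear chain. □

### A.3 PROOF OF THE UPPER BOUND

**Lemma 2 (Edge monotonicity).** *Two admissible pairs $(s,y)$ and $(s',y')$ on the same edge satisfy*

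$$\langle s-s',y-y'\rangle\ge\frac{\max\{\|s\|,\|s'\|\}}{2\Lambda}\|y-y'\|^2\ge\frac{\|s-s'\|}{4\Lambda}\|y-y'\|^2.$$

*Proof.* Write $(s,y)=(ru,pu)$ and $(s',y')=(r'u',p'u')$ with unit vectors $u,u'$ and nonnegative coefficients. We may assume $r\ge r'$ and $r>0$, so $p\ge p'$. Expansion gives

$$\begin{aligned}\langle s-s',y-y'\rangle&=(r-r')(p-p')+\tfrac12(rp'+r'p)\|u-u'\|^2,\\ \|y-y'\|^2&=(p-p')^2+pp'\|u-u'\|^2.\end{aligned}$$

We have $rp'\ge rpp'/\Lambda$. We also have $r(p-p')\le2\Lambda(r-r')$. For $r'\le r/2$ this follows from $p\le\Lambda$, and otherwise from $\phi_e'(t)\le\Lambda/t$. Comparing the two expansions term by term proves the first inequality. The triangle inequality gives the second. □

*Proof of Eq. 6.* Fix $Z$ and put $X=M-N$. Let $u,s,y$ be the differences of the outputs, residuals, and dual fields for $M$ and $N$. Then

$$u=-K^\top y,\qquad s=Ku-X.$$

Put $\eta=\|u\|$ and $\omega_e=\langle s_e,y_e\rangle\ge0$. Since $\eta\lesssim1$, we may assume $\eta>2n^{3/2}\|X\|_{\max}$.

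Choose a maximum spanning tree $F$ for the values $\|y_e\|$. The exchange property gives

$$\|y_e\|\ge\|y_f\|\qquad\text{for every chord }f\text{ and every }e\in C_f.\tag{16}$$

Define $q$ from $y$ by Eq. 14. Then $K_F^\top q=-u$, so $\|q_e\|\le\sqrt n\,\eta$ and

$$\omega_{\rm out}:=-\sum_{e\in F}\langle s_e,q_e\rangle=\eta^2+\sum_{e\in F}\langle X_e,q_e\rangle\ge\eta^2/2.$$

**An auxiliary flow.** Form a network whose vertices are the edges of $G$, a source, and a sink. For tree edges $e$ and chords $f$, set

$$T(\mathrm{source},f)=-\langle\operatorname{hol}_{C_f}(X),y_f\rangle,\quad T(e,f)=\sigma_{fe}\langle s_e,y_f\rangle,\quad T(e,\mathrm{sink})=-\langle s_e,q_e\rangle.$$

Extend $T$ antisymmetrically, with zero on all other pairs. By Eqs. 13 and 14, the net inflow at each edge $e$ of $G$ is $\omega_e$. The net inflow at the sink is $\omega_{\rm out}$.

Put $R=(m+2)^2$. Grow a set $\mathcal A$, starting from the sink, until it contains the source. At each stage, the net flow into $\mathcal A$ is the sum of its $\omega$-values, which is positive. Some pair $v\notin\mathcal A$, $v'\in\mathcal A$ carries at least $1/R$ of this sum. Add $v$ with a pointer to $v'$. Following the pointers from the source gives a simple path

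$$\mathrm{source},\ f_1,\ e_1,\ f_2,\ e_2,\ \dots,\ f_k,\ e_k,\ \mathrm{sink}.$$

Each link carries at least $1/R$ times the $\omega$-value of every vertex that follows it. In particular, all links carry positive flow. Hence $e_i\in C_{f_i}$, and $e_{i-1}\in C_{f_i}$ for $i\ge2$.

**One squaring per step.** Let $\ell_0=\|\operatorname{hol}_{C_{f_1}}(X)\|$ and $\ell_i=\|s_{e_i}\|$. The link entering $f_i$ gives

$$R\,\ell_{i-1}\|y_{f_i}\|\ge\max\{\omega_{e_j},\eta^2/2\}\qquad(j\ge i).$$

Suppose also that $e_j\in C_{f_i}$. Multiplying the two bounds and applying Lemma 2 and Eq. 16 yields

$$R^2\ell_{i-1}^2\|y_{f_i}\|^2\ge\frac{\eta^2}{8\Lambda}\,\ell_j\|y_{f_i}\|^2.$$

Since $y_{f_i}\ne0$, the numbers $z_j=8\Lambda R^2\ell_j/\eta^2$ satisfy

$$z_j\le z_{i-1}^2\qquad\text{if }j\ge i\text{ and }e_j\in C_{f_i}.\tag{17}$$

The last link gives $R\ell_k\sqrt n\,\eta\ge\eta^2/2$, so $z_k\ge1/\eta$.

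**Extracting a staircase.** Set $j_0=0$. While $j_{a-1}<k$, let $j_a$ be the largest $j$ for which $e_j$ lies on the fundamental cycle of $f_{j_{a-1}+1}$. The indices increase strictly and end at some $j_r=k$. The chords $f_{j_{a-1}+1}$ and tree edges $e_{j_a}$, for $1\le a\le r$, satisfy Eq. 15. Lemma 1 gives $r\le h(C_{f_1})$.

Iterating Eq. 17 gives $1/\eta\le z_0^{2^r}$, which rearranges to

$$\eta\le(8\Lambda R^2\ell_0)^{\gamma_r}.$$

If $\ell_0\le1$, this is at most $8\Lambda R^2\mathcal H(X)$. If $\ell_0>1$, then $\mathcal H(X)=1$ and $\eta\le3\Lambda m$ suffices. □

### A.4 PROOF OF THE LOWER BOUND

We first prove a linear bound, and then a criterion for constructing anchors.

**Lemma 3 (Linear separation).** *$D(M,0)\gtrsim\min\{1,\|M\|_{\max}\}$.*

*Proof.* Fix an edge $e$. Choose $Z_0$ whose rows agree at the ends of $e$ and are otherwise distinct. As $G$ is simple, $(KZ_0)_f\ne0$ for all $f\ne e$. Put $U=\theta Z_0+U_0$, where $(KU_0)_e=\mu_e$. Choose a dual field $Y$ admissible for $KU-M$ with $Y_e=0$, and set $Z=U+K^\top Y$. Then $P_M(Z)=U$.

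Let $U'=P_0(Z)$ have dual field $Y'$. If $(KU')_e=0$ for some $\theta$, then $\|U-U'\|\ge\|\mu_e\|/\sqrt2$. Otherwise $\|Y'_e\|\ge1/\Lambda$ for every $\theta$, while Eq. 12 gives $Y_f-Y'_f\to0$ for $f\ne e$. In that case $\liminf\|U-U'\|\ge\sqrt2/\Lambda$. □

**Lemma 4 (Anchor construction).** *Suppose that $U=K^\top J$, $S=KU-M$, and every edge satisfies*

$$\|J_e\|\le1/\Lambda,\qquad-\langle S_e,J_e\rangle\ge\tfrac\Lambda2\|S_e\|\,\|J_e\|^2.\tag{18}$$

*Then $\|U\|\lesssim D(M,0)+\|M\|_{\max}$.*

*Proof.* Set $Y_e=\phi_e(0)S_e/\|S_e\|$, with $Y_e=0$ when $S_e=0$. Expanding the square and using Eq. 18 gives $\|Y_e+J_e\|\le\phi_e(0)$. At the anchor $Z=K^\top(Y+J)$, Eq. 9 therefore gives

$$P_0(Z)=0,\qquad P^{\rm TV}_M(Z)=U,$$

where $P^{\rm TV}$ uses the constant responses $\phi_e(0)$.

Let $V=P_M(Z)$, so $\|V\|\le D(M,0)$. Since $\phi_e'\le\Lambda$, the dual field of $V$ is a TV-admissible field plus a field $\Delta$ with $\|\Delta_e\|\le\Lambda\|(KV-M)_e\|$. Thus $V=P^{\rm TV}_M(Z-K^\top\Delta)$. Nonexpansiveness gives $\|U-V\|\le\|K^\top\Delta\|\lesssim\|V\|+\|M\|_{\max}$. □

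*Proof of the reverse of Eq. 6.* By Eq. 10 we may take $N=0$. Fix a cycle $C$ with $\varepsilon=\min\{1,\|\operatorname{hol}_C(M)\|\}>0$. In view of Lemma 3, it remains to prove $D(M,0)\gtrsim\varepsilon^{\gamma_{h(C)}}$.

**Scales.** Put $\xi=1/(7m)\le1/21$. If $\varepsilon>\xi^3$, then $\|M\|_{\max}\ge\xi^3/m$ and Lemma 3 suffices. Otherwise take the largest $r\in\{1,\dots,h(C)\}$ for which

$$t:=\varepsilon^{1/(2^{r+1}-1)}\le\xi.$$

If $r<h(C)$, then $\varepsilon>\xi^{2^{r+2}-1}$. Since $\gamma_r-\frac12=1/(2^{r+2}-2)$, this implies $\varepsilon^{\gamma_r}\ge\xi^2\varepsilon^{1/2}\ge\xi^2\varepsilon^{\gamma_{h(C)}}$. In either case, it is enough to prove $D(M,0)\gtrsim\varepsilon^{\gamma_r}$.

For $1\le i\le r+1$, define $t_i=t^{2^{i-1}}$ and $\beta_i=\xi t_i/\Lambda$. For $i\le r$ these satisfy

$$\beta_{i+1}=t_i\beta_i\le\xi\beta_i,\qquad\Lambda\beta_i^2=\xi\beta_{i+1}.$$

Define lengths by

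$$\ell_r=\frac{\beta_{r+1}}{2n^2}=\frac{\xi\,\varepsilon^{\gamma_r}}{2\Lambda n^2},\qquad\ell_{i-1}=(1+7\xi)\,t_i\,\ell_i.$$

They increase with the index. Since $r\le m$, we have $\ell_0\le3t^{2^r-1}\ell_r\le\varepsilon$. By Lemma 3 we may assume $\|M\|_{\max}\le\ell_r$.

**The node field.** Take a staircase of length $r$ with $C_{f_1}=C$, and orient its chords so that $\sigma_{f_ie_i}=1$. We choose vectors $a_1,\dots,a_r$ in order. Put

$$p_i=\sum_{j<i}\sigma_{f_ie_j}a_j-\operatorname{hol}_{C_{f_i}}(M),$$

so that $\|p_1\|\ge\ell_0$. Choose $a_i\perp p_i$ with $\|a_i\|=\ell_i$. This is the only use of $d\ge2$.

For any vector $x$, one of $\|x+a_i\|$ and $\|x-a_i\|$ is at least $\ell_i$. For $i<r$, the coefficient of $a_i$ in $p_{i+1}$ is $\pm1$, so we can choose the sign of $a_i$ to make $\|p_{i+1}\|\ge\ell_i$. We choose the sign of $a_r$ to make $\|a_r+\mu_{e_r}\|\ge\ell_r$.

Let $U$ be the zero-mean field whose residual $S=KU-M$ equals $a_i$ on $e_i$ and vanishes on the other tree edges. Then $\|U\|\ge\ell_r/\sqrt2$. Equations 13 and 15 give $S_{f_i}=a_i+p_i$. All tree differences of $U$ have norm at most $2\ell_r$, so $U=K_F^\top q$ with $\|q_e\|\le2n^2\ell_r=\beta_{r+1}$.

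**The edge field.** Put

$$b_i=-\beta_i\frac{p_i}{\|p_i\|}+(1+5\xi)\beta_{i+1}\frac{a_i}{\ell_i}.$$

Set $J_{f_i}=b_i$, set $J=0$ on the other chords, and set $J_e=q_e-\sum_i\sigma_{f_ie}b_i$ on tree edges. Equation 14 gives $K^\top J=U$.

Since $\|b_i\|\le(1+2\xi)\beta_i$, a geometric sum gives

$$\beta_{r+1}+\sum_{j=i}^r\|b_j\|\le\frac{1+2\xi}{1-\xi}\beta_i\le(1+4\xi)\beta_i\qquad(1\le i\le r+1).$$

Thus $\|J_e\|\le1/\Lambda$ on every edge. By Eq. 15, $J_{e_i}$ involves only the $b_j$ with $j\ge i$. Using $(1+4\xi)^2\le2$, we obtain

$$\|J_{e_i}+b_i\|\le(1+4\xi)\beta_{i+1},\qquad\tfrac\Lambda2\max\{\|J_{e_i}\|^2,\|J_{f_i}\|^2\}\le\xi\beta_{i+1}.$$

**Verification of Eq. 18.** On $e_i$,

$$-\langle S_{e_i},J_{e_i}\rangle\ge\langle a_i,b_i\rangle-(1+4\xi)\ell_i\beta_{i+1}=\ell_i\,\xi\beta_{i+1}.$$

On $f_i$,

$$-\langle S_{f_i},J_{f_i}\rangle=\|p_i\|\beta_i-(1+5\xi)\ell_i\beta_{i+1}\ge(\|p_i\|+\ell_i)\,\xi\beta_{i+1}.$$

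The last inequality is equivalent to $\|p_i\|(1-\xi t_i)\ge(1+6\xi)t_i\ell_i$. It follows from $\|p_i\|\ge\ell_{i-1}$ and $(1+7\xi)(1-\xi^2)\ge1+6\xi$. On every remaining edge, $S_e=0$ or $J_e=0$.

Lemma 4 now gives $\ell_r\lesssim D(M,0)+\|M\|_{\max}$. Since $\|M\|_{\max}\le\ell_r\le1$, Lemma 3 absorbs the second term. □

### A.5 REFITTED SHIFTS AND WEIGHTS

*Proof of Eq. 5.* Put $M_\perp=M-\Pi_{\mathcal I}M$. Comparing with the integrable field that agrees with $M$ on a spanning tree gives $\|M_\perp\|\le\sqrt m\max_C\|\operatorname{hol}_C(M)\|$. The fields $M$ and $M_\perp$ have the same holonomies. Hence Eqs. 6 and 10 give

$$\mathcal E(M)\le D(M,\Pi_{\mathcal I}M)=D(M_\perp,0)\lesssim\mathcal H(M).$$

Conversely, suppose that $A,B,W'$ achieve error $\delta$ in Eq. 3. Put $c_e=\alpha g'(\infty)(w_e-w'_e)$. Take $Z=\theta zv$, where $v$ is a unit row vector and $z\in\mathbb R^n$ has distinct entries. Letting $\theta\to\infty$ and using Eq. 12 gives

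$$\big\|A+B+K^\top\big(c\odot\operatorname{sign}(Kz)\big)v\big\|\le\delta,$$

where $\odot$ is the entrywise product. Averaging over $z$ and $-z$ shows that $\|A+B\|\le\delta$.

Next, make the ends of an edge $e$ consecutive in the ordering of $z$, and exchange their values. Only the sign on $e$ changes, so $\sqrt2|c_e|\le\delta$. Equation 11 and nonexpansiveness now give $D(M,KB)\le(m+2)\delta$. Appendix A.4 gives $D(M,KB)\gtrsim\mathcal H(M)$. This completes the proof of Theorem 1. □

### A.6 GRAPH EXPONENTS AND LIPSCHITZ REGIMES

*Proof of Corollary 1.* Equation 6 gives the exponent $\gamma_{h(G)}$. For optimality, take $N=0$ and let $M\to0$ be supported on one edge of a cycle of greatest ear depth. On a tree, use Lemma 3.

An ear chain certifies $h(G)=n-2$, so the decision problem is in NP. For hardness, we use the NP-completeness of Hamiltonian path in bipartite graphs (Garey and Johnson, 1979, problem GT39). Given a bipartite graph $H$ with at least two nodes, form $G$ by adding a node $z$ adjacent to all others.

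A Hamiltonian path $v_1,\dots,v_{n-1}$ of $H$ gives the triangle $zv_1v_2$ followed by the ears $v_iv_{i+1}z$ for $i\ge2$. This chain has length $n-2$.

Conversely, a chain of length $n-2$ must start with a triangle and add exactly one node per ear. As $H$ is bipartite, the triangle has the form $zv_1v_2$. The next node $v_3$, if there is one, is adjacent to $v_1$ or $v_2$, say $v_2$. Each later node is adjacent to its predecessor by the third property of ear chains. These nodes form a Hamiltonian path of $H$. □

*Proof of Proposition 1.* We use the notation of Appendix A.3.

(a) The vector $u$ has zero mean. Suppose two consecutive values of $u$ differ by more than $\|X\|_{\max}$. Let $\mathcal A$ be the nodes above this gap, and orient the edges of its cut outward. On these edges $s_e>0$, so $y_e\ge0$. Then $\sum_{i\in\mathcal A}u_i\le0$. This is impossible for a nonempty proper upper level set of a zero-mean vector. Therefore $|u_i|\le n\|X\|_{\max}$ for all $i$.

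(b) We may again assume $\eta>2n^{3/2}\|X\|_{\max}$. The source then emits positive flow, so some chord has $y_f\ne0$. Let $f$ maximize $\bar y=\|y_f\|$ among chords. On some edge of $C_f$, the residual for the target $N$ has norm at least $\rho/n$. Sum the inflows of the auxiliary network and apply Lemma 2 and Eq. 16 to that edge:

$$\frac{\eta^2}2+\frac{\rho\,\bar y^2}{2\Lambda n}\le\omega_{\rm out}+\sum_e\omega_e\le mn\|X\|_{\max}\,\bar y.$$

The left side is at least $\eta\bar y\sqrt{\rho/(\Lambda n)}$. Dividing by $\bar y$ proves the claim. □

### A.7 ONE LAYER EVALUATES A CHAIN OF ABSOLUTE VALUES

Fix real numbers $c_1,\dots,c_k$ and an input $x$. For $1\le j\le k$ and signs $s,s'\in\{\pm1\}$, give the edge $(v_j^s,v_{j-1}^{s'})$ the target $-s'c_j$. Define the anchor by

$$Z_{v_k^s}=s(k+1)x,\qquad Z_{v_{j-1}^s}=s(jc_j-2).$$

**Lemma 5 (Exact evaluation).** *Let $u_k=x$ and $u_{j-1}=c_j-|u_j|$. If $j|u_j|\le2$ for all $j$, then the TV layer with $\alpha=w_e=1$ has output $U_{v_j^s}=su_j$.*

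*Proof.* On the edge $(v_j^s,v_{j-1}^{s'})$, the proposed residual is $su_j+s'|u_j|$. It vanishes if $ss'u_j\le0$ and has sign $s'$ otherwise. The dual value

$$Y_{j}^{s,s'}=s'\big(1-j\max\{-ss'u_j,0\}\big)$$

lies in $[-1,1]$ and equals $s'$ whenever the residual is nonzero. It is therefore admissible. Summing over either sign gives

$$\sum_{s'}Y_j^{s,s'}=sju_j,\qquad\sum_sY_j^{s,s'}=s'(2-j|u_j|).$$

At $v_k^s$, the field $U+K^\top Y$ equals $s(k+1)u_k$. At $v_{j-1}^s$, it equals

$$s\big[u_{j-1}+(j-1)u_{j-1}-2+j|u_j|\big]=s(jc_j-2).$$

Thus $U+K^\top Y=Z$, and Eq. 9 holds. □

Take $x=\varepsilon t$ and $c_j=\varepsilon2^{j-k-1}$. Induction gives $u_j=\varepsilon2^{j-k}\tau^{k-j}(t)$, so $j|u_j|\le k\varepsilon\le1$. This proves Eq. 7.

### A.8 COUNTING THE PIECES OF INTEGRABLE NETWORKS

**Lemma 6 (Pieces of a zero-target layer).** *Let $Z(t)$ and $W(t)\ge0$ be affine on an interval. For scalar TV on $G_k$ with $k\ge2$ and $\alpha=1$, the map $t\mapsto P_{W(t),0}(Z(t))$ is continuous and piecewise affine with $2^{O(\log^2k)}$ pieces.*

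*Proof.* Continuity follows from Eq. 11 and nonexpansiveness. For a node set $\mathcal S$, let $\operatorname{cut}_t(\mathcal S)$ be the weight of its cut. Define

$$\varphi_r(t)=\min_{|\mathcal S|=r}\Big[\operatorname{cut}_t(\mathcal S)-\sum_{i\in\mathcal S}Z_i(t)\Big]\qquad(0\le r\le n).$$

**Outputs from cuts.** Let $U$ be the output and $Y$ its dual field. For every $\mathcal S$,

$$\operatorname{cut}_t(\mathcal S)\ge\langle K\mathbf 1_{\mathcal S},Y\rangle=\sum_{i\in\mathcal S}(Z_i-U_i).$$

Because the target is zero, equality holds for upper level sets of $U$. If $r$ is the size of such a set, it follows that $-\varphi_r$ is the sum of the $r$ largest outputs. Apply this to $\{v:U_v\ge U_i\}$ and $\{v:U_v>U_i\}$. Writing $r>r'$ for their sizes, we get

$$U_i(t)=\frac{\varphi_{r'}(t)-\varphi_r(t)}{r-r'}.\tag{19}$$

**Pieces of the cut functions.** For a block of consecutive levels, consider the same minimum on the induced subgraph. Prescribe the cardinality of $\mathcal S$ and its intersection with the two end levels. There are at most $16(n+1)$ feasible prescriptions, and each gives a concave piecewise affine function of $t$. For a single level, these functions are affine.

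Split a block into two halves. Each function of the block is a minimum of at most $256(n+1)^2$ terms. Each term is the sum of one function from each half and the affine cost of the edges between them. A sum or minimum of concave piecewise affine functions has at most as many pieces as its arguments have in total. Each round of merging therefore multiplies the largest piece count by at most $512(n+1)^2$. After $\lceil\log_2(k+1)\rceil$ rounds and a final minimum over the end levels, each $\varphi_r$ has $2^{O(\log^2k)}$ pieces.

On an interval where all the $\varphi_r$ are affine, Eq. 19 shows that each $U_i$ is a continuous selection from a common list of at most $n^2$ affine functions. Their crossings divide the interval into at most $n^4$ parts, and $U$ is affine on each. □

*Proof of Theorem 2.* Appendix A.7 proves Eq. 7. For the lower bound, consider an interval on which the state of an integrable network is affine in $t$. In a TV channel, the rectified weights have at most $m$ breakpoints. Between them, the channel equals $B'$ plus a zero-target layer evaluated at $Z'-B'$, so Lemma 6 applies. A ReLU channel has at most $n$ breakpoints. The next state therefore has at most $p\,2^{O(\log^2k)}$ pieces on this interval. By induction, $f(Z(t))$ has at most $\big(p\,2^{O(\log^2k)}\big)^L$ pieces.

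The function $\tau^k$ consists of $2^{k-1}$ symmetric teeth of equal width. On each tooth, an affine function has mean absolute error at least $1/2$. Indeed, averaging that function with its reflection makes it constant without increasing the error, and the values of $\tau^k$ on the tooth are uniformly distributed on $[-1,1]$.

After rescaling, Eq. 8 thus forces a breakpoint inside at least half of the teeth. Hence

$$\big(p\,2^{O(\log^2k)}\big)^L\ge2^{k-2}+1.$$

Taking logarithms gives the lower bound.

For the converse, $t$ is an affine function of $Z(t)$. On $[-1,1]$, the function $\tau^j$ is an affine function of $2^j$ ReLU units. Compose $L$ such maps, with exponents $j\le\lceil k/L\rceil$ that sum to $k$. □

## B RELATED WORK

### B.1 IDENTIFICATION AND STABILITY

The closest work is Anonymous (2026). We take from it the layer, the translation identity, the holonomy notation, and the integrable controls. Its Theorem 2 identifies targets through the kinks of the penalty, and Lemma 3 is a quantitative form of that idea. It also gives a scalar triangle on which a cycle target changes the output. Our Theorem 1 measures this change for every target and graph when $d\ge2$.

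The general square-root estimate is classical (Attouch and Wets, 1993; Bonnans and Shapiro, 2000). In the notation of Appendix A.3, it reads $\|u\|^2\le-\langle X,y\rangle\le2\Lambda m\|X\|_{\max}$. Corollary 1 improves its exponent on every fixed graph and shows that no exponent above $1/2$ holds for all graphs. Cui et al. (2024) characterize Lipschitz stability of regularized least squares when the data term varies and the regularizer is fixed. A cycle perturbation changes the regularizer itself.

### B.2 REPEATED SQUARE ROOTS AND GRAPH PARAMETERS

Losing one square root at each of several nested tangencies is a known mechanism in error bounds for convex quadratic systems (Wang and Pang, 1994) and linear matrix inequalities (Sturm, 2000). The scales in Appendix A.4 use this mechanism. Tanigawa (2017) turns the singularity degree of positive semidefinite matrix completion into a graph parameter, characterizes the graphs where it is at most one, and constructs graphs where it grows linearly. Ear decompositions go back to Whitney (1932).

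Our additions are the exact correspondence between amplification and ear chains, the flow argument that finds such a chain at any anchor, and matching bounds for each target with polynomial constants.

### B.3 PARAMETRIC COMPLEXITY AND DEPTH

The crossed-level graph $G_k$ is adapted from the exponential minimum-cost flow examples of Zadeh (1973) and Disser and Skutella (2015). Mairal and Yu (2012) construct exponentially long Lasso paths. Lemma 5 shows that a layer with unit weights and a quadratic anchor at every node evaluates the tent-map recursion exactly.

The connection between TV level sets and minimum cuts is classical (Hochbaum, 2001; Chambolle and Darbon, 2009), and Chatterjee and Ghoshal (2026) give pointwise formulas for graph TV. The halving argument in Lemma 6 follows Gusfield (1980) and Fernández-Baca and Slutzki (1994). The sawtooth and the passage from piece counts to approximation error are due to Telgarsky (2016). Theorem 2 combines these tools with Lemma 5 to separate cycle targets from integrable targets on the same graph.

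## C LIMITATIONS

**Exact layers and worst-case anchors.** Both theorems concern the minimizer in Eq. 1. With exact edge responses, LEGO's iteration converges to it (Chambolle and Pock, 2011). For each fixed target, the lower bound for cycle removal therefore persists at sufficiently large unrolling depth. We make no claim about twelve updates, typical anchors, or test accuracy. The polynomial factors in Theorem 1 are not optimized, and we prove the reverse of Eq. 6 only when one target is integrable.

**Scope of the depth separation.** Theorem 2 measures error relative to an exponentially small amplitude. Such a scale is unavoidable for exponentially many oscillations of a nonexpansive map along a path of bounded length. The competing networks apply TV separately to each channel. The theorem does not cover Euclidean coupling across channels, smooth activations, or normalization layers.
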